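# Every Linear Program Is Solvable by Coordinate-Wise Minimization after a Sparse Reformulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coordinate-wise minimization can stop at non-optimal points of a linear program, and it has been known to be exact only on classes with special structure. We present an exactly solvable class that is as general as linear programming. Every feasible system of linear inequalities with an integer matrix is a projection of an explicit sparse system whose sum of violations has only global interior local minima. The new matrix has entries in $\{-1,0,1\}$, at most three non-zeros per row and column, and at most quadratic size. It does not depend on the right-hand side. Cyclic updates with the midpoint rule decrease the violations at a linear rate. The result fails with two non-zeros per row, and it fails without the relative interior rule. The rate depends polynomially on the magnitude and conditioning of the matrix, so we do not obtain a polynomial-time algorithm in general.

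## 1 Introduction

*Coordinate-wise minimization* improves a point by exact minimization along one variable at a time. For a convex function $F$, let $Y_i(\lambda)$ be the set of optimal values of the $i$-th variable when the other variables are kept as in $\lambda$. The point $\lambda$ is a *local minimum* if $\lambda_i\in Y_i(\lambda)$ for all $i$. Local minima are global if the non-differentiable part of $F$ is separable [13]. For piecewise-affine functions, and hence for linear programs (LPs), they need not be. The method nevertheless underlies successful algorithms for MAP inference in graphical models, such as max-sum diffusion [15] and TRW-S [9].

Werner, Průša and Dlask [17] showed that ties should be broken in the relative interior of $Y_i(\lambda)$. A point with $\lambda_i\in\operatorname{ri}Y_i(\lambda)$ for all $i$ is an *interior local minimum*. A problem is *solved exactly* if all its interior local minima are global. When $Y_i(\lambda)$ is bounded, the simplest interior choice is the *midpoint rule*. A *cycle* updates every variable once, in any order.

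Dlask and Werner [4] found an exactly solvable class that contains the problems

$$\min_\lambda F(\lambda),\qquad F(\lambda)=\sum_h\max\{v_h+B_{:h}^T\lambda,\,0\},\tag{1}$$

where $B$ has entries in $\{-1,0,1\}$ and at most two non-zeros per row. Here $B_{:h}$ denotes column $h$. All their applications reduce to max-flow, and they asked whether there are exactly solvable classes beyond the reach of such combinatorial algorithms. The journal version [6] adds a second class. Other known cases include acyclic and submodular MAP inference [9,15] and discounted Markov decision processes, where the method is Gauss–Seidel value iteration. In general, exactness corresponds to the completeness of a simple propagation rule for the complementary slackness conditions [3,5,16]. This suggests that exactly solvable LPs must be very special.

We show that they are as expressive as general LPs. With *three* non-zeros per row, form (1) contains an exactly solvable class to which every rational LP with an optimal solution reduces. The reduction only substitutes gadgets, performs no optimization, and preserves the whole solution set. Max-flow algorithms can therefore handle this class only to the extent that they can handle linear programming itself.

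We also prove that the objective converges linearly on this class under the midpoint rule. Convergence was left as an assumption in [4], and on other problems the rule is known to cycle [14].

## 2 Reformulations of Problems

It suffices to consider feasibility problems (see §4.1). For $A\in\mathbb Z^{m\times n}$ and $c\in\mathbb R^n$, let

$$P(c)=\{y\in\mathbb R^m\mid c+A^Ty\le0\}.$$

By Farkas' lemma, $P(c)$ is empty if and only if some $x\ge0$ satisfies $Ax=0$ and $c^Tx>0$. The LP dual of (1) is

$$\max\{v^Tz\mid Bz=0,\ 0\le z\le1\}.\tag{2}$$

**Example 1.** Any integer system can be rewritten with three-term equations [7,12], but this alone does not help. The function

$$\max\{1-\lambda_1,0\}+\max\{\lambda_1+\lambda_2+\lambda_3+\lambda_4,0\}+\max\{\lambda_1-\lambda_2-\lambda_4,0\}+\max\{\lambda_4-\lambda_3,0\}$$

has at most three non-zero coefficients per variable. The origin is an interior local minimum of value 1, yet the function vanishes at $(1,3,-2,-2)$.

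**Example 2.** The sum of *squared* violations is differentiable, and simple methods minimize it at rates governed by condition numbers [10]. It is not an LP, however. If each square is replaced by a function with $k$ affine pieces, the active piece determines a Farkas multiplier to about $\log_2k$ bits. Distinguishing an approximate Farkas certificate from an exact one can require as many bits as the input has, which leads to exponential $k$.

**Example 3.** The fold $u\mapsto2|u|-s$ maps $[-s,s]$ to itself. The signs of its first $L$ iterates form the Gray code of $u/s$ and determine this number to precision $2^{-L}$. Suitable weights force one of the inequalities $u'\ge\pm2u-s$ to be active, so $O(L)$ constraints can display $L$ digits.

Folding is a known source of compact formulations [2,8,18], and its Gray code is used in [1]. Our new step is to add redundant linear forms that make the relative interior rule *verify*, digit by digit, that the displayed numbers satisfy $Ax\approx0$.

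## 3 Main Result

We measure the length and the magnitude of $A$ by

$$\langle A\rangle=m+n+\sum_{i,j}\lceil\log_2(1+|A_{ij}|)\rceil,\qquad S=2m+n+\sum_{i,j}|A_{ij}|.$$

Call a number $H\ge1$ *admissible* if, for every $J\subseteq[n]=\{1,\dots,n\}$, the system

$$A_{:j}^Td\ge1\quad\forall j\in J\tag{3}$$

either has no solution or has one with $\|d\|_\infty\le H$. Equivalently, $H$ bounds the Hoffman constant of $A^T$ in the maximum norm [11].

The value $H=2^{\langle A\rangle}$ is always admissible. Indeed, by Cramer's rule a solvable system (3) has a solution bounded by $n$ times the largest absolute subdeterminant of $A$, and hence by $n\prod_{i,j}(1+|A_{ij}|)$.

We put $L=\lceil C\log_2(SH)\rceil$, where $C$ is a sufficiently large absolute constant. All constants hidden in $O(\cdot)$ are absolute.

**Theorem 1.** *Given $A\in\mathbb Z^{m\times n}$ and an admissible $H$, one can construct in $O(\langle A\rangle L)$ elementary steps a matrix $B$ with $O(\langle A\rangle L)$ rows and columns, entries in $\{-1,0,1\}$, and at most three non-zeros per row and per column, with the following properties. Let $c\in\mathbb R^n$ be arbitrary, let $F$ be given by (1) with $v=(c,0)$, and let $y(\lambda)$ denote the first $m$ coordinates of $\lambda$.*

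- *(a) $P(c)=\{y(\lambda)\mid F(\lambda)=0\}$. Moreover, for every $\lambda$, each entry of $c+A^Ty(\lambda)$ is at most $(SH)^{O(1)}F(\lambda)$.*
- *(b) If $P(c)\neq\emptyset$, then every interior local minimum of $F$ is a global minimum.*
- *(c) If $P(c)\ne\emptyset$, then from any point, $O(L)$ cycles with the midpoint rule multiply $F$ by at most $1-(SH)^{-O(1)}$.*

Thus every interior local minimum settles the original problem. If its value is zero, it contains a solution. If its value is positive, no solution exists.

Two features of the theorem are necessary, as we prove in Appendix C.

**Proposition 1.** *Even without a bound on the size of $B$, Theorem 1 becomes false if "three non-zeros per row" is replaced by "two", or if the word "interior" is omitted.*

We now construct $B$. An *addition circuit* is an acyclic graph whose nodes are inputs, copy gates $g=a$, and sum gates $g=a+a'$ with distinct arguments $a,a'$. Each node computes a linear form in the inputs with non-negative integer coefficients. Long sums are computed by balanced binary trees. A value needed many times is distributed by a balanced binary tree of copy gates, so each node is used at most twice.

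**The first circuit.** Circuit $\mathcal A$ has inputs $x_1,\dots,x_n$ and distinct gates

$$g_i^\pm=x_1+\sum_j\max\{\pm A_{ij},0\}\,x_j\quad(i\in[m]),\qquad o=\sum_jx_j+\sum_i(g_i^++g_i^-).$$

Hence $g_i^+-g_i^-=(Ax)_i$, and the coefficients of the output $o$ sum to $S$.

To build it, compute the multiples $2^kx_j$ by repeated doubling. One copy of each multiple continues the doubling chain, and another is the root of a copy tree. Then add the multiples given by the binary digits of $|A_{ij}|$ and delete all nodes with no path to $o$. The circuit has $O(\langle A\rangle)$ nodes and depth $O(\log S)$.

**Forms.** Introduce variables $u_{g,l}$ for each node $g$ of $\mathcal A$ and $1\le l\le L$. Define

$$s=o(x)/2,\qquad u_{g,0}=g(x)-s.$$

The following table lists *relations* $R$. Each has an *initial form* $e_R$, and we also write $R$ for the set of at most three nodes occurring in that form.

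| Relation $R$ | Initial form $e_R$ | Value of $e_R$ |
|---|---|---|
| gate $g=a+a'$ | $u_{g,0}-u_{a,0}-u_{a',0}-s$ | $0$ |
| gate $g=a$ | $u_{g,0}-u_{a,0}$ | $0$ |
| output | $u_{o,0}-s$ | $0$ |
| $\mathrm{row}\,i$ | $u_{g_i^+,0}-u_{g_i^-,0}$ | $(Ax)_i$ |
| $\mathrm{in}\,j$ | $u_{x_j,0}+s$ | $x_j$ |

Let $\mathcal F$ be the family of linear forms in $(x,u)$ consisting of $s$, all $u_{g,l}$ with $0\le l\le L$, and the *bounds*, *folds* and *checks*

$$\begin{aligned}
\beta_{g,l}^\sigma&=\sigma u_{g,l}-s &&(\sigma=\pm1,\ 0\le l\le L),\\
\pi_{g,l}^\sigma&=2\sigma u_{g,l}-s-u_{g,l+1} &&(\sigma=\pm1,\ 0\le l<L),\\
e_{R,l}^{\sigma,k}&=\sum_{g\in R}\sigma_gu_{g,l}-ks &&(\sigma\in\{\pm1\}^R,\ k\in\mathbb Z,\ |k|\le9,\ 0\le l\le L).
\end{aligned}\tag{4}$$

Each $e_R$ is an abbreviation for one of the checks $e_{R,0}^{\sigma,k}$ with $|k|\le1$. Otherwise, forms with different names count as different members of $\mathcal F$, even if they are equal as functions.

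**Identities.** We use the following list of linear identities between forms.

- **(I1)** The definitions (4).
- **(I2)** $e_R=0$ for all gate, output and row relations, and $\beta^-_{x_j,0}=-e_{\mathrm{in}\,j}$ for $j\in[n]$.
- **(I3)** $\beta^+_{o,0}=0$. For a copy gate, $\beta^\pm_{g,0}=\beta^\pm_{a,0}$. For a sum gate,
$$\beta^-_{g,0}=\beta^-_{a,0}+\beta^-_{a',0},\qquad \beta^+_{a,0}=\beta^+_{g,0}+\beta^-_{a',0},\qquad \beta^+_{a',0}=\beta^+_{g,0}+\beta^-_{a,0}.$$
- **(I4)** For $l<L$ and $\sigma=\pm1$,
$$2\beta^-_{g,l+1}=\pi^+_{g,l}+\pi^-_{g,l},\qquad \beta^+_{g,l+1}=2\beta^\sigma_{g,l}-\pi^\sigma_{g,l}.$$
- **(I5)** For $l<L$, $|k|\le3$ and $\sigma,\rho\in\{\pm1\}^R$, with $\sigma\rho$ the entrywise product,
$$e_{R,l+1}^{\sigma\rho,\;2k-\sigma^T\rho}=2e_{R,l}^{\sigma,k}-\sum_{g\in R}\sigma_g\rho_g\,\pi_{g,l}^{\rho_g}.$$
- **(I6)** For every check with $|k|>3$, with $\gamma=\operatorname{sign}k$,
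$$(|k|-|R|)\,s=\sum_{g\in R}\beta_{g,l}^{\gamma\sigma_g}-\gamma\,e_{R,l}^{\sigma,k}.$$

Substitution shows that these hold for all $(x,u)$, except for the $m$ identities $e_{\mathrm{row}\,i}=0$, which express $Ax=0$. For (I3), note that $\beta^-_{g,0}=-g(x)$ and $\beta^+_{g,0}=g(x)-o(x)$.

There are $O(\langle A\rangle L)$ identities. Each has $O(1)$ terms with bounded integer coefficients. Every form other than $s$ occurs in $O(1)$ of them.

**The second circuit.** Circuit $\mathcal B$ has inputs $z_1,\dots,z_n$ and two inputs $z_f,z_{-f}$ for every $f\in\mathcal F$. The latter stand for the positive and negative parts of $f$. Move all terms of each identity to the left, writing it as $\sum_if_i=0$, where the $f_i$ are signed forms and may repeat. Associate with it the *equation*

$$\sum_iz_{f_i}=\sum_iz_{-f_i}.\tag{5}$$

Add the $n$ equations

$$z_{e_{\mathrm{in}\,j}}=z_{-e_{\mathrm{in}\,j}}+z_j.\tag{6}$$

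Each side of each equation is computed by its own gate of $\mathcal B$. The paths from inputs to these gates have length $O(1)$, except for those from $z_{\pm s}$, which have length $O(L)$.

Fix a sufficiently large absolute constant $K$ that is a power of two. The circuit also computes

$$T=(\text{sum of all sides})+K^{2L}\sum_jz_j+\sum_{g,l,\sigma}K^{L-l}\bigl(2z_{\pi^\sigma_{g,l}}+z_{-\pi^\sigma_{g,l}}\bigr),$$

a copy $T'=T$, and the top node $N=T+T'$. Using Horner's scheme in $K$, the circuit has size $O(\langle A\rangle L)$ and depth $O(L)$. Every node other than $T'$ and $N$ has a path to $T$.

The columns of $B$ are the nodes of $\mathcal B$, starting with $z_1,\dots,z_n$. The system $Bz=0$ has one row for each gate and one row $z_{\rm left}-z_{\rm right}=0$ for each equation. The $m$ rows of the identities $e_{\mathrm{row}\,i}=0$ come first. A node is defined at most once and used at most twice, so $B$ has the stated sparsity.

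**Propagation.** Every row of $B$ reads $z_a-z_g=0$ or $z_a+z_{a'}-z_g=0$. It therefore says that its *literals* $z_a$, $z_{a'}$ (if present) and $1-z_g$ sum to one.

Given $\lambda$ and a threshold $\tau>0$, put $t=v+B^T\lambda$. Give column $h$ the *label* 1 if $t_h\ge\tau$ and the label 0 if $t_h\le-\tau$. These are the values that complementary slackness with (2) prescribes for $z_h$. A *round* applies the following rules simultaneously in all rows and adds the resulting labels.

- If a literal is 1, the other literals of the row become 0.
- If all literals but one are 0, the remaining literal becomes 1.

A *conflict* occurs when a column has both labels. The next lemma, proved in Appendix A, is a quantitative version of the link between propagation and coordinate updates from [5,16].

**Lemma 1.** *If propagation reaches a conflict within $D$ rounds, then $\lambda$ is not an interior local minimum, and $D$ cycles with the midpoint rule decrease $F$ by more than $2^{-10D-1}\tau$.*

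Let $\Gamma$ be the sum of all coefficients of the forms computed by all nodes of $\mathcal B$. It is at least the number of nodes, and $\Gamma\le2^{O(L)}$ by the depth bound.

**Theorem 2.** *If $P(c)\ne\emptyset$ and $F(\lambda)>0$, then propagation with threshold $\tau=F(\lambda)/(2\Gamma)$ reaches a conflict within $O(L)$ rounds.*

Since $2^{O(L)}=(SH)^{O(1)}$, Lemma 1 and Theorem 2 give parts (b) and (c) of Theorem 1. Part (a) and Theorem 2 are proved in Appendix B.

## 4 Applications

### 4.1 General Linear Programs

**Corollary 1.** *Let $\min\{b^Ty\mid c+A^Ty\le0\}$ be an LP with integer data of length $\ell$ that has an optimal solution. In $O(\ell^2)$ elementary steps one can construct a problem (1), with entries of $B$ in $\{-1,0,1\}$ and at most three non-zeros per row and column, that is solved exactly by coordinate-wise minimization. Its global minima project onto the set of all optimal primal-dual pairs of the LP.*

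*Proof.* By strong duality, the optimal pairs $(y,x)$ are the solutions of

$$c+A^Ty\le0,\qquad Ax+b=0,\qquad x\ge0,\qquad b^Ty\le c^Tx.$$

Write each equality as two inequalities and apply Theorem 1 with $H=2^{O(\ell)}$. ∎

### 4.2 Max-SAT and MAP Inference

The guarantees of [4] cover clauses of length at most two and Potts models with two labels. Corollary 1 covers the LP relaxations for arbitrary clauses, label sets and rational potentials.

Both dual relaxations have the form $\min\{b^Ty\mid c+A^Ty\le0\}$, where the weights or potentials occur only in $c$. Append the inequality $b^Ty\le\zeta$ and apply Theorem 1. The resulting matrix $B$ depends only on the clauses, or on the graph and label set. For all real weights and every target $\zeta$, each interior local minimum either yields a dual bound of at most $\zeta$ or proves that the relaxation has no such bound.

### 4.3 Well-Conditioned Systems

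Starting from $\lambda=0$, the method reduces all violations below $\varepsilon$ in $(SH)^{O(1)}\log(2+\|c\|_\infty/\varepsilon)$ updates. If $S$ and $H$ are polynomial in $\langle A\rangle$, the reformulation has size $O(\langle A\rangle\log\langle A\rangle)$, and each digit of accuracy costs polynomially many updates. This includes all totally unimodular matrices, for which $H=n$ is admissible.

## 5 Concluding Remarks

We have shown that non-optimal interior local minima can be removed from any solvable rational LP by a compact reformulation, without leaving linear programming or changing the update rule of [4]. Three non-zeros per row are necessary and sufficient for this, in the sense of Theorem 1 and Proposition 1.

The result is structural, and we make no claim of practical efficiency. The hidden constants are large, and $SH$ can be exponential in the input length. The reformulation preserves solutions rather than objective values, so its iterates do not give the monotone bounds familiar from message passing. We also prove convergence only for the violations, and not for the iterates themselves.

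We do not know whether the factor $L$ in the size can be removed, or whether a reformulation of comparable size can converge in time polynomial in $\log H$.

## A Details on Coordinate-wise Updates

Fix a row. Define the *score* of a literal $z_a$ to be $t_a$, and the score of $1-z_g$ to be $-t_g$. Sort the scores as $q_1\ge q_2\ge q_3$, omitting $q_3$ for a row with two literals.

Adding $\delta$ to the variable of this row adds $\delta$ to each score. Up to a constant, the objective becomes $\sum_i\max\{q_i+\delta,0\}-\delta$. Its minimizers form the interval $[-q_1,-q_2]$, and outside this interval its slope has absolute value at least one. The midpoint rule produces the scores

$$q_1'=\frac{q_1-q_2}2,\qquad q_2'=-q_1',\qquad q_3'=q_3-\frac{q_1+q_2}2.\tag{7}$$

*Proof of Lemma 1.* At an interior local minimum, each row has $q_1>0>q_2$ or $q_1=q_2=0$. Label all columns with $t_h>0$ by 1 and all columns with $t_h<0$ by 0. This labelling contains the initial one, has no conflict, and is closed under both rules. Hence propagation cannot reach a conflict, which proves the first claim.

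For the second claim, suppose that $D$ cycles decrease $F$ by at most $\Delta=4^{-5D}\tau/2$. A label of column $h$ has *margin* $\mu$ if the current $t_h$ has the corresponding sign and $|t_h|\ge\mu$.

Let $\mu\ge2\Delta$ and consider the labels that have margin $\mu$ in a row about to be updated. We claim that after the update, these labels and those that follow from them by one rule in this row have margin $\mu/4$.

Split the update into a move to the nearest minimizer and a move to the midpoint. The first move has length at most $\Delta$. It leaves margin $\mu/2$ and achieves $q_1\ge0\ge q_2$. By (7), the second move then gives

$$q_1'=-q_2'\ge\tfrac12\max\{q_1,-q_2\},\qquad q_3'\le\min\{q_2',\,q_3/2\}.$$

So existing margins at most halve. The premise of the first rule gives $q_1\ge\mu/2$, and the premise of the second gives $q_2\le-\mu/2$. In both cases the conclusion has margin $\mu/4$, as claimed.

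Each column lies in at most three rows. During a cycle, a premise is therefore changed at most twice before its row is updated, and a conclusion at most twice afterwards. By induction, all labels present after $k\le D$ rounds have margin $4^{-5k}\tau$ after $k$ cycles. All margins used are at least $2\Delta$. A conflict would make some $t_h$ both positive and negative, which is impossible. ∎

## B Proofs of Theorem 1(a) and Theorem 2

Fix $\lambda$ and put $t=v+B^T\lambda$, $y=y(\lambda)$ and $r=c+A^Ty$. For an input $z_\alpha$ and a node $h$ of $\mathcal B$, let $h_\alpha\ge0$ be the coefficient of $z_\alpha$ in the form computed by $h$. Define

$$\theta_\alpha=\sum_ht_hh_\alpha.$$

**Lemma 2.** *We have $\theta_{-f}=-\theta_f$ for all $f\in\mathcal F$, and*

$$\sum_j\theta_jx_j+\sum_{f\in\mathcal F}\theta_f\,f(x,u)=r^Tx\qquad\forall(x,u).\tag{8}$$

*In particular,*

$$|r_j-\theta_j|\le6S\sum_{f\in\mathcal F}|\theta_f|\qquad\forall j\in[n].\tag{9}$$

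*Proof.* Choose any real inputs with $z_j=x_j$ and $z_f-z_{-f}=f(x,u)$, and evaluate $\mathcal B$. The resulting vector satisfies $Bz=(Ax,0)$. Hence

$$\sum_\alpha\theta_\alpha z_\alpha=t^Tz=c^Tx+y^TAx=r^Tx.$$

Take $(x,u)=0$ and $z_f=z_{-f}=1$ for a single $f$, with all other inputs zero. This gives $\theta_{-f}=-\theta_f$, and (8) follows.

The coefficient of $x_j$ in $s$ and in each $u_{g,0}$ has absolute value at most $S/2$. By (4), it is at most $6S$ in absolute value in every form. Comparing the coefficients of $x_j$ in (8) gives (9). ∎

### B.1 Proof of Theorem 1(a)

Since $t_h\le F(\lambda)$ for all $h$, we have $\theta_\alpha\le\Gamma F(\lambda)$ for all inputs. Lemma 2 gives $|\theta_f|\le\Gamma F(\lambda)$, and (9) gives $r_j\le2^{O(L)}F(\lambda)$. In particular, $F(\lambda)=0$ implies $y\in P(c)$.

For the converse, let $z$ satisfy all rows of $Bz=0$ except possibly the first $m$. Put $\bar z=(z_1,\dots,z_n)$ and $[f]=z_f-z_{-f}$. The numbers $[f]$ satisfy all identities except possibly $e_{\mathrm{row}\,i}=0$. From (6), (I2) and (I3) we obtain $[\beta^-_{g,0}]=-g(\bar z)$. Then (I1) gives $[u_{g,0}]=g(\bar z)-[s]$, and so

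$$(Bz)_i=[e_{\mathrm{row}\,i}]=(A\bar z)_i\qquad\forall i\in[m].$$

Thus row $i$ of $B$ differs from row $i$ of $(A,0)$ by a linear combination of the rows after the first $m$. Every $y$ can therefore be extended to a vector $\lambda$ with $B^T\lambda=(A^Ty,0)$. If $y\in P(c)$, then $F(\lambda)=0$. ∎

### B.2 Initial labels

We turn to Theorem 2. The propagation rules have the following effects.

- Both labels pass in both directions through copy gates and equation rows.
- Label 0 passes from a sum gate to its arguments, and from its two arguments together to the gate.
- Label 1 on an argument gives label 1 to the sum gate and label 0 to the other argument.

Suppose that a node other than $N$ initially has label 1. Then $T$ gets label 1 within $O(L)$ rounds. The rows $T'=T$ and $N=T+T'$ give $T'$ both labels, and we are done.

We may therefore assume that $t_h<\tau$ for all $h\ne N$. As $F(\lambda)=2\Gamma\tau$, the number $\eta=t_N$ satisfies $\eta\ge\Gamma\tau$. In particular, $N$ has label 1. We will show that it also gets label 0.

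Let $\nu_\alpha=N_\alpha$. The definition of $T$ gives $\nu_\alpha\ge2$ for all inputs, and

$$\nu_j\ge2K^{2L},\quad \nu_{\pi^\sigma_{g,l}}=4K^{L-l}+O(1),\quad \nu_{-\pi^\sigma_{g,l}}=2K^{L-l}+O(1),\quad \nu_{\pm s}=O(SL).$$

All other $\nu_\alpha$ are $O(1)$. The constants hidden here and in the next proof do not depend on $K$.

Call an input $z_\alpha$ *tight* if $t_h>-\tau$ for every node $h$ with $h_\alpha>0$. Every input that is not tight gets label 0 within $O(L)$ rounds. Since $\Gamma\tau\le\eta$,

$$\theta_\alpha\le\eta(\nu_\alpha+1)\ \text{ for all inputs},\qquad \theta_\alpha\ge\eta(\nu_\alpha-1)\ \text{ for tight inputs}.\tag{10}$$

Together with Lemma 2, this gives

$$-\eta(\nu_{-f}+1)\le\theta_f\le\eta(\nu_f+1).\tag{11}$$

Let $J=\{j\in[n]\mid z_j\text{ is tight}\}$.

**Lemma 3.**

1. *For each $f\in\mathcal F$, at most one of $z_f,z_{-f}$ is tight.*
2. *For each $g$ and $l<L$, neither of the inputs $z_{\pi^\pm_{g,l}}$ is tight, and at most one of the inputs $z_{-\pi^\pm_{g,l}}$ is tight.*
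3. *For each $j\in J$, we have $r_j>0$.*

*Proof.* If $z_f$ and $z_{-f}$ were both tight, (10) would make both $\theta_f$ and $\theta_{-f}$ positive. This contradicts Lemma 2 and proves part 1.

For part 2, put $\omega=K^{L-l}\ge K$ and $\Theta=\theta_{\pi^+_{g,l}}+\theta_{\pi^-_{g,l}}$. The variable $u_{g,l+1}$ has coefficient $-1$ in both forms $\pi^\pm_{g,l}$. It has coefficient $\pm2$ in $\pi^\pm_{g,l+1}$ if $l+1<L$. It also has coefficient $\pm1$ in $O(1)$ other forms $f$, all with $\nu_{\pm f}=O(1)$. Its total coefficient in (8) is zero, so (11) gives

$$|\Theta|=O(\eta\omega/K).$$

If some $z_{\pi^\sigma_{g,l}}$ is tight, then (10) and (11) give $\Theta\ge\eta(2\omega-O(1))$. If both $z_{-\pi^\pm_{g,l}}$ are tight, then $\Theta\le-\eta(4\omega-O(1))$. For large $K$, both cases contradict the bound on $|\Theta|$.

For part 3, inequalities (9)–(11) give

$$r_j\ge\eta\bigl(2K^{2L}-1-O(S^2LK^L)\bigr).$$

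Since $S^2L\le8^L$, this is positive for large $K$. ∎

### B.3 Propagation of bounds

For a signed form $f$, write $f\preceq0$ when $z_f$ has label 0. Write $f\approx0$ when both $f\preceq0$ and $-f\preceq0$.

By Lemma 3, after $O(L)$ rounds every form satisfies $f\preceq0$ or $-f\preceq0$. Moreover, there are signs $\rho_{g,l}\in\{\pm1\}$ such that

$$\pi^+_{g,l}\preceq0,\qquad\pi^-_{g,l}\preceq0,\qquad\pi_{g,l}^{\rho_{g,l}}\approx0.\tag{12}$$

These signs are the digits of Example 3. From this time on, the following inference is available.

**Observation 1.** *Suppose that one of the identities can be rearranged as $\kappa f=\sum_if_i$, where $\kappa$ is a positive integer and the sum may be empty. If all $f_i\preceq0$, then propagation derives $f\preceq0$. This takes $O(1)$ rounds if $s$ does not occur in the identity, and $O(L)$ rounds otherwise.*

*Proof.* If $f\preceq0$ does not hold already, then $-f\preceq0$. Up to exchanging its sides, equation (5) reads

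$$\kappa z_f+\sum_iz_{-f_i}=\kappa z_{-f}+\sum_iz_{f_i}.$$

All inputs on the right have label 0. This label passes to the right side, then to the left side, and then to $z_f$. ∎

Now consider (6). If $e_{\mathrm{in}\,j}\preceq0$, this equation yields $-e_{\mathrm{in}\,j}\preceq0$, and otherwise the latter holds already. For $j\notin J$, the input $z_j$ has label 0 as well, so (6) yields $e_{\mathrm{in}\,j}\approx0$.

By (I2), we obtain $\beta^-_{x_j,0}\preceq0$ for all $j$. Applying (I3) from the inputs of $\mathcal A$ to its output gives $\beta^-_{g,0}\preceq0$ for all nodes $g$. Applying it in the opposite direction, starting from $\beta^+_{o,0}=0$, gives $\beta^+_{g,0}\preceq0$. Induction on $l$, using (12) and (I4) with $\sigma=\rho_{g,l}$, then gives

$$\beta^\sigma_{g,l}\preceq0\qquad\forall g,l,\sigma.\tag{13}$$

This derivation has $O(L)$ consecutive stages, and $s$ occurs in none of the identities used. It therefore takes $O(L)$ rounds.

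### B.4 Propagation of checks

Call a relation *active* unless it is $\mathrm{in}\,j$ with $j\in J$. By (I2) and §B.3, every active relation has $e_R\approx0$.

For an active $R$, write $e_R=e_{R,0}^{\sigma_0,k_0}$ and $\rho_l=(\rho_{g,l})_{g\in R}$. As long as $l<L$ and $|k_l|\le3$, define

$$\sigma_{l+1}=\sigma_l\rho_l,\qquad k_{l+1}=2k_l-\sigma_l^T\rho_l.$$

Note that $|k_{l+1}|\le9$. By (I5) and (12), within $O(L)$ rounds we obtain

$$e_{R,l}^{\sigma_l,k_l}\approx0\tag{14}$$

for every level $l$ reached. We say that $R$ *overflows* if some $|k_l|>3$.

**Lemma 4.** *If $P(c)\ne\emptyset$, then some active relation overflows.*

*Proof.* Suppose that none does. We decode the signs into numbers by setting

$$\hat s=1,\qquad \hat u_{g,L}=0,\qquad \hat u_{g,l}=\rho_{g,l}\,\frac{\hat u_{g,l+1}+1}{2}\in[-1,1].$$

At these values, all the expressions $\pi_{g,l}^{\rho_{g,l}}$ in (4) vanish. Identity (I5) follows from (4) even when $s$ and the $u_{g,0}$ are treated as independent variables. Hence the value of $e_{R,l}^{\sigma_l,k_l}$ doubles from each level to the next. At level $L$ it equals $-k_L$. The value of every active $e_R$ is therefore at most $\varepsilon=3\cdot2^{-L}$ in absolute value.

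Put $\hat g=\hat u_{g,0}+1\ge0$ for each node $g$ of $\mathcal A$. By the table of relations, the numbers $\hat g$ satisfy every gate equation of $\mathcal A$ up to an error $\varepsilon$, and

$$|\hat o-2|\le\varepsilon,\qquad|\hat g_i^+-\hat g_i^-|\le\varepsilon\quad(i\in[m]),\qquad\hat x_j\le\varepsilon\quad(j\notin J).$$

Define $\xi\ge0$ by $\xi_j=\hat x_j$ for $j\in J$ and $\xi_j=0$ otherwise. By induction, a node $g$ of depth $p$ satisfies $|\hat g-g(\xi)|\le(2^{p+1}-1)\varepsilon$. The depth of $\mathcal A$ is $O(\log S)$. For a sufficiently large constant $C$ in the definition of $L$, all these errors and $\varepsilon$ itself are thus at most $E=1/(4mSH)$. Consequently,

$$S\sum_j\xi_j\ge o(\xi)\ge2-2E\ge1,\qquad\|A\xi\|_\infty\le3E.$$

Take $y^*\in P(c)$. By Lemma 3, $A_{:j}^T(y-y^*)\ge r_j>0$ for all $j\in J$. A multiple of $y-y^*$ therefore solves (3), so (3) has a solution $d$ with $\|d\|_\infty\le H$. Since $\xi$ is non-negative and supported on $J$,

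$$\frac1S\le\sum_{j\in J}\xi_j\le d^TA\xi\le3mHE=\frac3{4S},$$

a contradiction. ∎

*Proof of Theorem 2.* Take an active relation that overflows at level $l$. As $|k_l|>3\ge|R|$, identity (I6) together with (13) and (14) yields $s\preceq0$.

Now apply (I1) three times. From $\sigma u_{g,l}=\beta^\sigma_{g,l}+s$ we get $u_{g,l}\approx0$ for all $g$ and $l$. From $-s=\beta^+_{g,l}-u_{g,l}$ we get $s\approx0$. The definitions (4) then give $f\approx0$ for every $f\in\mathcal F$.

By (6), every $z_j$ gets label 0 too. All inputs of $\mathcal B$ now have label 0, and this label passes to $N$, which already has label 1. These are $O(1)$ further stages of $O(L)$ rounds each, so the conflict is reached within $O(L)$ rounds in total. ∎

## C Proof of Proposition 1

**Two non-zeros per row.** Let $A=(1,-2)$, so that $P(c)$ is empty if and only if $2c_1+c_2>0$. Suppose that $B$ has entries in $\{-1,0,1\}$, has at most two non-zeros per row, and satisfies Theorem 1(a). By duality with (2), $P(c)$ is empty if and only if some $z\ge0$ with $Bz=0$ has $c_1z_1+c_2z_2>0$.

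On non-negative vectors, each non-zero row of $B$ either equates two entries or forces some entries to vanish. Hence the indicator vectors of the sets $\{h\mid z_h\ge\mu\}$, $\mu>0$, are solutions too. Taking $c=(1,0)$, we obtain a 0/1 solution with $z_1=1$. But $P(c)$ is non-empty for both $c=(1,-2)$ and $c=(-1,2)$, which forces $z_1=2z_2$. This is a contradiction.

**Non-interior local minima.** Suppose that an integer matrix $B$ satisfies Theorem 1(a), and that all local minima of $F$ are global whenever $P(c)\neq\emptyset$. We show that $H=2n$ is then admissible.

Let $d$ solve (3). Put $c_j=1$ for $j\in J$ and $c_j=\min\{0,A_{:j}^Td\}$ otherwise. Then $-d\in P(c)$ and $F(0)=|J|\le n$.

Let $\lambda$ minimize the coercive function $F(\lambda)+\frac12\|\lambda\|_1$. At this point, the one-sided derivatives of $F$ along all signed coordinate directions are at least $-\frac12$. They are integers, so they are non-negative. Thus $\lambda$ is a local minimum of $F$, and $F(\lambda)=0$. It follows that $-y(\lambda)$ solves (3), and $\|y(\lambda)\|_\infty\le\|\lambda\|_1\le2n$.

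However, the system $d_1\ge1$, $d_{j+1}-2d_j\ge1$ for $j<n$ forces $d_n\ge2^n-1$. For $n\ge3$ this exceeds $2n$, so no such $B$ exists for the matrix of this system. ∎
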